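# The Price of Gradient-Based Value Estimation Is the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAN algorithm and its double-sampling-free version, DSF-RAN, use a sampled Gauss-Newton matrix to bring gradient-based value estimation closer to the speed of Temporal Difference (TD) learning. We ask how close these methods, or any of their kind, can get. With linear features, independent on-policy samples, and horizon $H$, TD halves its error in $O(H/\mu)$ samples, where $\mu$ is the smallest eigenvalue of the feature covariance. For $\mu\le 1/(2H)$, we prove that the worst case is at least of order $H^3/\mu$ for RAN and $H^2/\mu$ for DSF-RAN. We then show that every primal-dual gradient method with data-independent coefficients needs order $H^{3/2}/\mu$ samples on a problem whose condition-number is one. A one-line change to DSF-RAN attains this bound on all problems. The new algorithm also converges off-policy, with an accelerated rate.

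## 1 Introduction

Residual Gradient (RG) (Baird, 1995) and Gradient-TD methods (Sutton et al., 2009) remain stable in settings where TD diverges, and they pay for this in speed. Sharifnassab and Sutton (2023) identified two causes: the Bellman error is ill-conditioned, and its sample gradients contain rare large outliers. Their RAN and DSF-RAN algorithms address the first cause at linear cost, by damping a momentum vector with the matrix $\nabla\delta_t\nabla\delta_t^T$. Their convergence analysis is asymptotic.

This leaves open whether the slowness is a defect of particular algorithms or a cost of following the gradient at all. We show that most of it is a defect, and we determine the part that is not. The table gives the worst-case number of on-policy samples per constant-factor reduction of the error.

| Method | Samples | Where |
|---|---|---|
| TD(0) | $O(H/\mu)$ | known; Section 3 |
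| RG and RAN, with double sampling | $\Theta(H^3/\mu)$ | Theorem 3.2 |
| GTD2, heavy-ball GTD2, DSF-RAN | $\Omega(H^2/\mu)$ | Theorem 5.1 |
| Every gradient method (Definition 4.1) | $\Omega(H^{3/2}/\mu)$ | Theorem 4.2 |
| RAN with Look-ahead (RANL) | $O(H^{3/2}/\mu)$ | Theorem 6.1 |

The last two rows are the main result. The lower bound allows any amount of memory, any linear form of momentum, and any step-size schedule. The upper bound is a special case of an off-policy theorem. To our knowledge, RANL is the first batch-free, single-sample method that converges off-policy with a guarantee better than quadratic in $H$ on on-policy problems.

## 2 Background

Consider a finite Markov reward process with transition matrix $P$, discount factor $\gamma\in(0,1)$, and horizon $H=1/(1-\gamma)$. The states may be state-action pairs. Values are approximated by $\phi(s)^Tw$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le1$.

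At each time $t=0,1,\dots$ we independently draw a state $S_t\sim\mathcal D$, a next state $S_t^+\sim P(\cdot|S_t)$, and a reward $r_t$. The problem is *on-policy* if $\mathcal D$ is stationary for $P$. Write
$$\phi_t=\phi(S_t),\qquad x_t=\phi(S_t)-\gamma\phi(S_t^+),\qquad \delta_t(w)=r_t-x_t^Tw,$$
so that $\nabla\delta_t=-x_t$ and $\|x_t\|\le2$. Let
$$C=\mathbb E[\phi\phi^T],\qquad A=\mathbb E[\phi x^T],\qquad \hat G=\mathbb E[xx^T],\qquad G=A^TC^{-1}A .$$
We assume that $C\succeq\mu I$ with $\mu>0$ and that $A$ is invertible. The target is $w^*=A^{-1}\mathbb E[r\phi]$. The mean squared projected Bellman error (MSPBE) is $\|w-w^*\|_G^2$, where $\|v\|_G^2=v^TGv$.

We call a problem *noiseless* if $r_t=x_t^Tw^*$. Its transitions are still random.

**Algorithms.** DSF-RAN is the recursion
$$
\begin{aligned}
m_{t+1}&=\lambda m_t-\beta\,(\phi_t^T\theta_t+x_t^Tm_t)\,x_t,\\
w_{t+1}&=w_t-\alpha m_{t+1},\\
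\theta_{t+1}&=\theta_t+\eta\,(\delta_t(w_t)-\phi_t^T\theta_t)\,\phi_t .
\end{aligned}\tag{1}
$$
Double sampling supplies a second independent transition from $S_t$, with corresponding $x_t'$ and $\delta_t'$. RAN uses $\delta_t'(w_t)$ in place of $\phi_t^T\theta_t$, and RG is $w_{t+1}=w_t+\alpha\delta_t'(w_t)x_t$.

We use the single-line momentum update of Sharifnassab and Sutton (2023, Section 5). Their pseudo code for RAN and DSF-RAN splits it into two lines. This adds a term of order $\beta^2$, which we do not include.

**Time constant.** With constant parameters, each method is an affine recursion in its state, with i.i.d. linear parts $F_t$. Let
$$\varrho=\sup_z\ \limsup_{t\to\infty}\ \big(\mathbb E\|F_{t-1}\cdots F_0z\|^2\big)^{1/t}.$$
The *time constant* is $\tau=1/(1-\varrho)$ if $\varrho<1$, and is infinite otherwise. It does not depend on the rewards.

All our lower bounds assume
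$$H\ge20\ \text{ is an integer},\qquad 0<\mu\le 1/(2H).\tag{2}$$
Since $\operatorname{tr}C\le1$, the condition on $\mu$ is automatic when there are at least $2H$ features.

## 3 RAN can be slow on a perfectly conditioned loss

We start with the quality of the preconditioner $\hat G$ that RAN uses in place of the true Gauss-Newton matrix $\bar G=\mathbb E[xx'^T]$.

**Lemma 3.1.** *Every problem satisfies $G\preceq\bar G\preceq\hat G$. On-policy problems also satisfy*
$$A+A^T=\hat G+(1-\gamma^2)C,\qquad \hat G\preceq HG,\qquad G\succeq \mu H^{-2}I .$$

The identity recovers the known rate of TD. With step-size one and no noise, an error $u$ becomes $u-\phi x^Tu$, and
$$\mathbb E\|u-\phi x^Tu\|^2\le\|u\|^2-u^T(A+A^T-\hat G)u\le(1-\mu/H)\|u\|^2.\tag{3}$$

The lemma also shows that preconditioning with $\hat G$ leaves a condition-number of at most $H$, whatever the features. One might therefore expect RAN to keep up with TD. Sampling prevents this.

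**Theorem 3.2.**

*a) Under (2), there is a noiseless on-policy problem with four states, one feature, and $C=\mu$, on which RG and RAN (with $m_0=0$) satisfy*
$$\mathbb E(w_t-w^*)^2\ge e^{-20\mu t/H^3}(w_0-w^*)^2$$
*for all $t$ and all deterministic parameter schedules.*

*b) On every on-policy problem, RG with $\alpha=1/(4H)$ has $\tau\le4H^3/\mu$.*

Appendix A proves the lemma and the theorem. RG is the limit of RAN as $\beta\to0$ with $\lambda=0$ and $\alpha\beta$ fixed, so the exponent three is exact for both. The example has one feature, so conditioning plays no part in it. The slowness comes from a rare state whose sample gradients are large and have mean zero.

## 4 Every gradient method is slower than TD

Averaging the residual in an auxiliary vector $\theta$ removes much of this noise. To see how much can be removed, we allow any number of auxiliary vectors.

**Definition 4.1.** A *gradient method* stores finitely many primal vectors $p^i$ and dual vectors $q^i$ in $\mathbb R^d$, all initially zero. At time $t$ it performs the simultaneous updates
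$$
\begin{aligned}
p^i&\leftarrow \operatorname{lin}(p^j)+\operatorname{lin}(x_t^Tp^j,\ \phi_t^Tq^j)\,x_t,\\
q^i&\leftarrow \operatorname{lin}(q^j)+\operatorname{lin}(x_t^Tp^j,\ \phi_t^Tq^j,\ r_t)\,\phi_t .
\end{aligned}
$$
Each $\operatorname{lin}$ is a linear combination of its arguments, over all $j$. The coefficients may depend on $i$, $t$, the chain, and the features, but not on the samples or the reward function. The estimate $w_t$ is a primal vector.

In words, value weights move along $\nabla\delta_t$, residual weights move along the gradient of the residual model, and rewards enter through the residual model. A direct term $r_tx_t$ would belong to the naive residual gradient, which in general has the wrong fixed point.

The class contains GTD, GTD2, and DSF-RAN. It also contains their versions with heavy-ball or Nesterov momentum, mini-batches, regularization, scheduled restarts, and iterate averaging. TD and TDC move $w$ along $\phi_t$ and lie outside it.

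**Theorem 4.2.** *Under (2), there is an on-policy chain with $H+1$ features such that $C=\mu I$, the matrices $A$, $G$, $\hat G$ are multiples of the identity, and the following holds. For every gradient method and every $t$, there is a standard basis vector $w^*$ for which the noiseless problem satisfies*
$$\mathbb E\|w_t-w^*\|^2\ge\exp\big(-100\,\mu t/H^{3/2}\big).$$

See Appendix B for the proof. On the same problems, (3) bounds the error of TD by $\exp(-\mu t/H)$. Exact preconditioning by $G^{-1}$, $\hat G^{-1}$, or $C^{-1}$ would only rescale the coefficients, so it does not help.

Here is the intuition for the exponent. The chain has $H$ slowly changing *leaf* features and one *hub* feature. While the hub feature is active, a random leaf feature with a random sign switches on at each step. Suppose the leaf weights have errors of size one, and that each feature has been observed about $N$ times.

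The residual estimate at the hub then has an error of size $N^{-1/2}$. Each leaf weight receives $N/H$ randomly signed updates of this size, which add up to $H^{-1/2}$. The true gradient adds up to $N/H^2$. It dominates only when $N\gtrsim H^{3/2}$.

## 5 DSF-RAN does not reach the lower bound

Put $u_t=w_t-w^*$, $s_t=-\alpha m_t$, and $k=\alpha\beta$. On a noiseless problem, (1) reads
$$
\begin{aligned}
s_{t+1}&=(\lambda I-\beta x_tx_t^T)s_t+k\,x_t\phi_t^T\theta_t,\qquad u_{t+1}=u_t+s_{t+1},\\
\theta_{t+1}&=\theta_t-\eta\,\phi_t(x_t^Tu_t+\phi_t^T\theta_t).
\end{aligned}\tag{4}
$$
Treating $k$ as a free parameter, we also obtain heavy-ball GTD2 ($\beta=0$) and GTD2 ($\beta=\lambda=0$).

**Theorem 5.1.** *Assume (2). For all $k,\eta>0$, $\beta\ge0$, and $\lambda\in[0,1]$, there is an on-policy problem with $C\succeq\mu I$ on which (4) has $\tau\ge H^2/(2700\mu)$.*

The proof, in Appendix C, exposes a conflict in the choice of $\eta$. A large $\eta$ makes the residual estimate at the hub too noisy. A small $\eta$ makes $\theta$ lag behind $w$. Together with the lag of the momentum, this destabilizes deterministic cycles unless $k$ is small.

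## 6 Our main algorithm: RANL

We compensate for the lag of the momentum. If no further gradients arrived, the momentum would carry $w_t$ to
$$y_t=w_t-\frac{\alpha\lambda}{1-\lambda}\,m_t .$$
RANL trains $\theta$ on the residual at $y_t$, and is otherwise identical to DSF-RAN.

> **Algorithm 1: RANL**
>
> **Parameters:** $\alpha,\beta,\eta>0$ and $\lambda\in(0,1)$.
> **Initialize:** $m_0=\theta_0=0$ and any $w_0$.
>
> **for** $t=0,1,\dots$
>
> 1. $y_t=w_t-\frac{\alpha\lambda}{1-\lambda}m_t$
> 2. $m_{t+1}=\lambda m_t-\beta(\phi_t^T\theta_t+x_t^Tm_t)x_t$
> 3. $w_{t+1}=w_t-\alpha m_{t+1}$
> 4. $\theta_{t+1}=\theta_t+\eta(\delta_t(y_t)-\phi_t^T\theta_t)\phi_t$

Each step uses one transition and $O(d)$ operations. To tune the algorithm, let $g$ and $K$ be positive numbers such that
$$G\succeq gI,\qquad \hat G\preceq KG,\qquad K\le4/g.$$
The last condition loses nothing, because $\hat G\preceq4I$. Define
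$$T_0=\max\Big\{\sqrt{\frac{K}{\mu g}},\ \frac1{Kg},\ \frac1\mu\Big\},\qquad \sigma^4=\mathbb E\big[\delta_t(w^*)^4\big].$$

**Theorem 6.1.** *Let $\mathcal D$ be arbitrary and let $0<\omega\le10^{-5}/T_0$. With*
$$\lambda=1-\omega,\qquad\alpha=K\omega,\qquad\beta=\frac{\omega}{Kg},\qquad\eta=\frac\omega\mu,$$
*RANL has $\tau\le64/\omega$, and for all $t$,*
$$\mathbb E\|w_t-w^*\|_{\hat G}^2\le30\,\omega^{-3/2}e^{-\omega t/64}\|w_0-w^*\|^2+6400\,\omega T_0\,\sigma^2 .$$

Appendix D contains the proof. Since $G\preceq\hat G$, the bound also holds for the MSPBE. With a suitable $\omega$, error $\varepsilon$ takes $O(T_0(1+\sigma^2/\varepsilon))$ samples, up to a logarithmic factor.

When $g\le\mu$, replacing $K$ by $\max\{K,(\mu/g)^{1/3}\}$ gives
$$\tau=O\big(\sqrt{K/(\mu g)}+\mu^{-1/3}g^{-2/3}\big).$$
Whenever $K\ll\mu/g$, this is far below $1/g$, the time scale of exact gradient descent on the MSPBE with a step-size of order one.

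On-policy, Lemma 3.1 allows $K=H$ and $g=\mu/H^2$, so $T_0=H^{3/2}/\mu$. RANL with $w_0=0$ is a gradient method. After converting to the Euclidean norm by $\hat G\succeq gI$, the prefactor in Theorem 6.1 is polynomial in $H/\mu$. Together with Theorem 4.2, this proves the following.

**Corollary 6.2.** *Assume (2) and let $0<\varepsilon\le\mu/H$. The least number of samples with which a gradient method guarantees $\mathbb E\|w_t-w^*\|^2\le\varepsilon\|w^*\|^2$ on all noiseless on-policy problems with $C\succeq\mu I$ is*
$$\Theta\Big(\frac{H^{3/2}}{\mu}\log\frac1\varepsilon\Big).$$

Two features of the analysis deserve comment. First, the bias of $\hat G$ as a Gauss-Newton matrix is useful. The primal noise points along $x_t$, so $\hat G$ damps exactly the directions that the noise excites.

Second, on-policy the point $y_t$ moves with an effective step-size of order $\sqrt H$, too large for the usual bound on the trace of the error covariance. We bound the Frobenius norm of the covariance. In that norm, only the product of the primal and dual noise gains must be small.

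## 7 Related works

The algorithms, the matrix $\hat G$, and the observation about outliers are due to Sharifnassab and Sutton (2023), who list finite-sample analysis as future work. Schoknecht and Merke (2003) compared the synchronous iterations of TD and RG. Wang and Ueda (2021) exhibited ill-conditioned chains. These results concern expected updates, whereas Theorems 3.2(a) and 4.2 hold at condition-number one.

Rates of the form (3) are known; see Samsonov et al. (2024). The identity in Lemma 3.1 is a form of the Dirichlet-norm decomposition used by Ollivier (2018).

The closest lower bound is that of T. Li et al. (2021). They show that span methods need $\Omega(H\log(1/\varepsilon))$ exact operator evaluations, even with access to the transposed operator. Their class contains TD, so the bound does not separate the two families.

Finite-time bounds for Gradient-TD methods include those of Kaledin et al. (2020), Xu and Liang (2021), G. Li et al. (2023), Yao (2023), and Qian and Zhang (2025). Several match TD in their dependence on $t$. We know of none with sublinear dependence on $1/g$. For stored data, Du et al. (2017) obtain a bound linear in the condition-number of $G$ with full gradients, and quadratic in $1/g$ with variance reduction. They note that these stored-data methods can be accelerated. Deb and Bhatnagar (2022) prove asymptotic convergence of heavy-ball Gradient-TD.

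Our upper bound parallels the accelerated least-squares rate of Jain et al. (2018), which is also a geometric mean of a condition-number and a statistical condition-number. Their unbiased gradients are not available from a single transition. Theorem 5.1 is similar in spirit to the negative results on momentum of Kidambi et al. (2018).

Evaluating a dual update at an extrapolated primal point is standard (Chambolle & Pock, 2011), as are Lyapunov functions with cross terms (Villani, 2009). The proof of Theorem 4.2 combines the change-of-measure inequality of Chapman and Robbins (1951), here with matrix-valued weights, and the residual-polynomial method (Nemirovsky, 1992).

## 8 Future works and discussion

In the worst case, gradient methods are slower than TD by a factor of order $\sqrt H$, and RANL loses no more than this. The results are for linear features and independent samples. RANL needs bounds on $\mu$, $g$, and $K$, or only on $\mu$ in the on-policy case. We have not optimized the constants or run experiments.

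The lower bound does not cover data-dependent coefficients or reuse of samples. RANS, the final algorithm of Sharifnassab and Sutton (2023), has both, through its adaptive step-sizes and outlier buffer. Whether these can recover the remaining factor $\sqrt H$ is open. So are the optimal rate for $\mu\gg1/H$ and the extension to Markovian samples.

# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The numbers $w^T\hat Gw$, $w^T\bar Gw$, and $w^TGw$ are the squared $L^2$ norms of, respectively, $x^Tw$, its conditional expectation given $S$, and the projection of the latter on the span of the features. This proves the first claim.

On-policy, put $B=\mathbb E[\phi(S)\phi(S^+)^T]$. Then $A=C-\gamma B$ and $\hat G=(1+\gamma^2)C-\gamma(B+B^T)$, which gives the identity. For any real $c$,
$$0\preceq(A-cC)^TC^{-1}(A-cC)=G-c(A+A^T)+c^2C .$$
Taking $c=1-\gamma^2$ gives $G\succeq(1-\gamma^2)\hat G\succeq\hat G/H$. By Cauchy-Schwarz, $B+B^T\preceq2C$, so $A+A^T\succeq2C/H$. Taking $c=1/H$ then gives $G\succeq C/H^2$. ∎

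### A.2 Proof of Theorem 3.2

**Proof of Part (a).** The states are $+$, $-$, hub, and idle. Their features are $1,-1,0,0$, and their probabilities are $\mu/2$, $\mu/2$, $\mu/H$, and $1-\mu-\mu/H$. The transitions are as follows.

- The states $\pm$ stay put with probability $\gamma$, and otherwise move to idle.
- Idle moves to the hub with probability $(\mu/H)/(1-\mu-\mu/H)$, and otherwise stays put.
- The hub moves to $+$ or $-$ with equal probability.

The given distribution is stationary and $C=\mu$. Let $Y=xx'$. Then $\mathbb EY=\mu(1-\gamma^2)^2$. At the hub, $Y=\pm\gamma^2$ with equal probability, so $\operatorname{Var}Y\ge\mu\gamma^4/H$.

Define $L=1-(Y-\mathbb EY)\,\mathbb EY/\operatorname{Var}Y$. Then $\mathbb EL=1$, $\mathbb E[LY]=0$, and
$$\mathbb EL^2=1+\frac{(\mathbb EY)^2}{\operatorname{Var}Y}\le1+\frac{16\mu}{\gamma^4H^3}\le1+\frac{20\mu}{H^3}.$$

Let $\Lambda_t=L_0\cdots L_{t-1}$ and $u_t=w_t-w^*$. RAN is
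$$m_{t+1}=(\lambda_t-\beta_tx_t^2)m_t+\beta_tY_tu_t,\qquad u_{t+1}=u_t-\alpha_tm_{t+1}.$$
By independence and induction, $\mathbb E[\Lambda_tm_t]=0$ and $\mathbb E[\Lambda_tu_t]=u_0$. The second equality also holds for RG, where $u_{t+1}=(1-\alpha_tY_t)u_t$. Cauchy-Schwarz gives $u_0^2\le(\mathbb EL^2)^t\,\mathbb Eu_t^2$, as required.

**Proof of Part (b).** By Lemma 3.1, with $\alpha=1/(4H)$,
$$\mathbb E\|u-\alpha xx'^Tu\|^2\le\|u\|^2-2\alpha\|u\|_G^2+4\alpha^2\|u\|_{\hat G}^2\le\|u\|^2-\alpha\|u\|_G^2\le\Big(1-\frac{\mu}{4H^3}\Big)\|u\|^2 .$$
∎

## B Proof of Theorem 4.2

### B.1 The hub chain

Let $\mathbf e_0,\dots,\mathbf e_H$ be the standard basis, and let $\mathcal V=\{\pm\mathbf e_1,\dots,\pm\mathbf e_H\}$. There are three groups of states, and $\mathcal D$ is uniform within each group.

| States | Feature | Total probability |
|---|---|---|
| hubs $(h,\nu)\in\{\pm1\}\times\mathcal V$ | $(h\mathbf e_0+\nu)/\sqrt2$ | $2\mu$ |
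| leaves $\nu\in\mathcal V$ | $\nu$ | $(H-1)\mu$ |
| one idle state | $0$ | $1-(H+1)\mu$ |

With probability $1-\gamma$ the chain restarts from $\mathcal D$. Otherwise, leaves and the idle state stay put, and a hub $(h,\nu)$ moves to $(h^+,\nu^+)$. Here $\nu^+$ is uniform on $\mathcal V$ and, independently, $h^+=-h$ with probability $1/(2H)$. Thus $\mathbb E[hh^+]=\gamma$ for such a move.

The chain is irreducible and aperiodic, and $\mathcal D$ is stationary. Sign symmetry gives $\mathbb E\phi=0$, $C=\mu I$, and $\mathbb E[\phi(S)\phi(S^+)^T]=\gamma^2\mu I$. Hence $A=a_\star I$, $G=g_\star I$, and $\hat G=\hat g_\star I$, where
$$a_\star=\mu(1-\gamma^3)\le\frac{3\mu}H,\qquad g_\star=\frac{a_\star^2}{\mu}\le\frac{9\mu}{H^2},\qquad\hat g_\star=\mu(1+\gamma^2-2\gamma^3)\ge\frac\mu H .$$
In the analysis, we count the restart coin as part of the sample.

**Lemma B.1.** *There are orthonormal, mean-zero functions $f_1,\dots,f_H$ of the sample such that*
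$$\mathbb E[f_j\phi\phi^T]=\mathbb E[f_jxx^T]=0,\qquad\mathbb E[f_j\phi x^T]=\kappa\,\mathbf e_0\mathbf e_j^T,\qquad\kappa^2=\frac{\mu\gamma^5}{2H}.$$

*Proof.* Let $\mathcal E$ be the event that $S$ is a hub and no restart occurs. It has probability $2\mu\gamma$. The functions
$$f_j=-\sqrt{H/(2\mu\gamma)}\;\mathbf 1_{\mathcal E}\,h^+\,\mathbf e_j^T\nu^+$$
are orthonormal with mean zero. On $\mathcal E$,
$$\sqrt2\,\phi=h\mathbf e_0+\nu,\qquad\sqrt2\,x=(h-\gamma h^+)\mathbf e_0+\nu-\gamma\nu^+ .$$
Only terms that are odd in $\nu^+$ and odd in the pair $(h,h^+)$ can correlate with $f_j$.

There are no such terms in $\phi\phi^T$. Those in $xx^T$ carry the factor $h-\gamma h^+$, and $\mathbb E[h^+(h-\gamma h^+)\mid\mathcal E]=0$. The only such term in $\phi x^T$ is $-\frac\gamma2h\,\mathbf e_0(\nu^+)^T$. It contributes
$$\sqrt{H/(2\mu\gamma)}\cdot2\mu\gamma\cdot\frac{\gamma^2}{2H}\,\mathbf e_0\mathbf e_j^T=\kappa\,\mathbf e_0\mathbf e_j^T.$$
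∎

### B.2 A matrix-valued change of measure

For a real number $\zeta$, define the random matrix
$$L=I+\zeta\sum_{j=1}^Hf_j\big(\mathbf e_j\mathbf e_0^T-H^{-1/2}\mathbf e_0\mathbf e_j^T\big).$$
Then $\mathbb EL=I$, and orthonormality gives $\mathbb E[LL^T]=(1+\zeta^2)I$. Let $L_t$ be the value of $L$ on sample $t$, and let $\Lambda_t=L_0\cdots L_{t-1}$. It follows that
$$\mathbb E\Lambda_t=I,\qquad\mathbb E[\Lambda_t\Lambda_t^T]=(1+\zeta^2)^tI.\tag{5}$$

Consider the two-dimensional complex space of matrices $Y=\operatorname{diag}(y_0,y_1,\dots,y_1)$. By Lemma B.1,
$$\mathbb E[\phi\phi^TYL]=\mu Y,\qquad \mathbb E[xx^TYL]=\hat g_\star Y.$$
The maps $\mathcal AY=\mathbb E[\phi x^TYL]$ and $\mathcal A'Y=\mathbb E[x\phi^TYL]$ also preserve this space. In the coordinates $(y_0,y_1)$ they are
$$\mathcal A=\begin{pmatrix}a_\star&\zeta\kappa H\\0&a_\star\end{pmatrix},\qquad\mathcal A'=\begin{pmatrix}a_\star&0\\-\zeta\kappa/\sqrt H&a_\star\end{pmatrix}.$$
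So $\mathcal B=\mathcal A'\mathcal A$ has determinant $a_\star^4$ and trace $2a_\star^2-\zeta^2\kappa^2\sqrt H$. Consequently, every complex number of modulus $a_\star^2$ is an eigenvalue of $\mathcal B$ for some $\zeta$ with
$$\zeta^2\le\frac{4a_\star^2}{\kappa^2\sqrt H}\le\frac{72\mu}{\gamma^5H^{3/2}}\le\frac{100\mu}{H^{3/2}}.\tag{6}$$

### B.3 The residual polynomial

Since $r_t=x_t^Tw^*$, each vector stored at time $t$ equals $Zw^*$. Here $Z$ is a random matrix that depends on the earlier samples but not on $w^*$. Define the *transform* of this vector to be $\mathbb E[ZY\Lambda_t]$.

By independence, the terms of an update have the following transforms at time $t+1$.

- A copy of a stored vector has the same transform as that vector.
- Multiplying a stored vector by $\phi_t\phi_t^T$, $x_tx_t^T$, $\phi_tx_t^T$, or $x_t\phi_t^T$ applies $\mu$, $\hat g_\star$, $\mathcal A$, or $\mathcal A'$, respectively, to its transform.
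- The term $r_t\phi_t$ has transform $\mathcal AY$.

In Definition 4.1, $\phi_tx_t^T$ maps primal vectors to dual vectors, and $x_t\phi_t^T$ maps dual vectors to primal vectors. By induction, every primal transform has the form $\mathcal B\,p(\mathcal B)Y$, and every dual transform has the form $\mathcal A\,q(\mathcal B)Y$. The polynomials $p$ and $q$ depend on neither $\zeta$ nor $Y$.

Write $w^*-w_t=E_tw^*$. We have shown that
$$\mathbb E[E_tY\Lambda_t]=\pi(\mathcal B)Y$$
for a polynomial $\pi$ with $\pi(0)=1$ that is independent of $\zeta$ and $Y$.

By the maximum principle, $|\pi(z)|\ge1$ for some $z$ with $|z|=a_\star^2$. Choose $\zeta$ satisfying (6), and $Y\ne0$, such that $\mathcal BY=zY$. Let $U$ be a diagonal unitary matrix with $Y_{ii}U_{ii}=|Y_{ii}|$ for all $i$. Then
$$
\begin{aligned}
\sum_i|Y_{ii}|&\le\big|\mathbb E\operatorname{tr}(E_tY\Lambda_tU)\big|
=\Big|\sum_iY_{ii}\,\mathbb E\big[\mathbf e_i^T\Lambda_tUE_t\mathbf e_i\big]\Big|\\
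&\le(1+\zeta^2)^{t/2}\sum_i|Y_{ii}|\,\big(\mathbb E\|E_t\mathbf e_i\|^2\big)^{1/2},
\end{aligned}
$$
where the first step uses $|\pi(z)|\ge1$, and the last uses Cauchy-Schwarz and (5). Therefore $\mathbb E\|E_t\mathbf e_i\|^2\ge(1+\zeta^2)^{-t}$ for some $i$. Taking $w^*=\mathbf e_i$ and applying (6) proves the theorem. ∎

## C Proof of Theorem 5.1

We may assume that the time constant is finite on every on-policy problem with $C\succeq\mu I$. We give two lower bounds on its value $\tau_\star$ on the hub chain.

### C.1 Small $\eta$: the cost of lag

Suppose a problem has $C=cI$, $\hat G=\hat gI$, and $G=gI$. Put $a=\sqrt{cg}$ and $b=1-\lambda+\beta\hat g\ge0$. After the orthogonal change of variable $\theta\mapsto A^T\theta/a$, each coordinate of the mean of (4) follows
$$s_{t+1}=(1-b)s_t+ka\theta_t,\qquad u_{t+1}=u_t+s_{t+1},\qquad\theta_{t+1}=(1-\eta c)\theta_t-\eta au_t.\tag{7}$$
The characteristic polynomial is
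$$p(z)=(z-1)(z-1+b)(z-1+\eta c)+k\eta cg\,z .$$
By Jensen's inequality, its roots satisfy $|z_i|^2\le\varrho<1$. We claim that
$$b+\eta c\le6,\qquad kg\le b(b+\eta c),\qquad b\le6\tau kg.\tag{8}$$

The first inequality holds because the roots sum to $3-b-\eta c$. For the second, let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the roots. Then
$$0<\prod_{i<j}(1-z_iz_j)=1-\sigma_2+\sigma_1\sigma_3-\sigma_3^2=b\eta c\,(b+\eta c-b\eta c)-k\eta cg .$$
For the third, note that $|1-z_i|\ge1/(2\tau)$ and $\sum_i(1-z_i)^{-1}=p'(1)/p(1)=1+b/(kg)$.

Now take a deterministic cycle with features $\phi(i)=\sqrt{2c}\,(\cos i\vartheta,\sin i\vartheta)$. Here $c\in[\mu,1/2]$, and $\vartheta\in(0,\pi)$ is a rational multiple of $\pi$. This problem has $C=cI$ and $\hat g=g=c(1+\gamma^2-2\gamma\cos\vartheta)$. By continuity, the first two inequalities of (8) hold with $\hat g=g$ for every $g\in[c/H,c]$. The choice $g=c=1/2$ gives $\beta\le12$.

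Next let $g$ be the point of $[\mu/H,1/2]$ nearest to $(1-\lambda)/\beta$, with $g=1/2$ if $\beta=0$. Let $c=\max(g,\mu)$ and $b_\star=1-\lambda+\beta\hat g_\star$. Then
$$b\le2(1-\lambda)+\beta\mu/H\le2b_\star,\qquad b/g\le\max(2,\beta)+\beta\le24,\qquad c/g\le H .$$
The second inequality of (8) gives $k\le2b_\star(24+\eta H)$. Applying the third inequality to the hub chain, we obtain
$$\tau_\star\ge\frac{b_\star}{6kg_\star}\ge\frac{H^2}{108\,\mu\,(24+\eta H)}.\tag{9}$$

### C.2 Large $\eta$: the cost of noise

Consider (7) for the hub chain, so that $c=\mu$ and $a=a_\star$. All its trajectories decay geometrically. Let $h_1(t)$ be $\theta_t$ on the trajectory starting at $(s,u,\theta)=(0,0,1)$. Let $h_2(t)$ be $u_t$ on the trajectory starting at $(1,1,0)$. We claim that
$$\sum_th_1(t)^2\ge\frac1{2\eta\mu},\qquad\sum_th_2(t)=\frac1{kg_\star}.\tag{10}$$

On the first trajectory, set $u_{-1}=0$, so that $s_t=u_t-u_{t-1}$ for all $t\ge0$. Then
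$$1=\sum_t(\theta_t^2-\theta_{t+1}^2)=\eta\mu\sum_t\theta_t(\theta_t+\theta_{t+1})+\eta a\sum_t\theta_t(u_t+u_{t-1}).$$
In the last sum, substitute $ka\theta_t=s_{t+1}-(1-b)s_t$. The sums $\sum_ts_t(u_t+u_{t-1})$ and $\sum_ts_{t+1}(u_{t+1}+u_t)$ both telescope to zero. So the last term equals $-(\eta/k)\sum_ts_{t+1}(s_{t+1}+s_t)$, which is nonpositive by Cauchy-Schwarz and $s_0=0$. Hence $1\le2\eta\mu\sum_t\theta_t^2$.

On the second trajectory, sum each equation of (7) over $t$. This gives $\sum_ts_t=0$, then $ka\sum_t\theta_t=-1$, and finally $a\sum_tu_t=-\mu\sum_t\theta_t$. This proves (10).

Write (4) as $z_{t+1}=F_tz_t$. Let $\bar F=\mathbb EF$, $F^{(j)}=\mathbb E[f_jF]$, and $\Sigma_t=\mathbb E[z_tz_t^T]$. Bessel's inequality for the orthonormal family $1,f_1,\dots,f_H$ gives
$$\Sigma_{t+1}\succeq\bar F\Sigma_t\bar F^T+\sum_jF^{(j)}\Sigma_t(F^{(j)})^T.\tag{11}$$
With superscripts on $u$ and $\theta$ denoting coordinates, Lemma B.1 gives
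$$F^{(j)}(s,u,\theta)=\kappa\,\big(k\theta^{0}\mathbf e_j,\ \ k\theta^{0}\mathbf e_j,\ \ -\eta u^{j}\mathbf e_0\big).$$

Start from a state with all entries nonzero, and fix $\rho\in(1-1/\tau_\star,1)$. The sums
$$\Theta=\sum_t\rho^{-t}\,\mathbb E(\theta_t^{0})^2,\qquad W=\sum_t\rho^{-t}\sum_{j\ge1}\mathbb E(u_t^{j})^2$$
are positive and finite. Since $\bar F$ acts on each coordinate by (7), unrolling (11) gives
$$\Theta\ge\eta^2\kappa^2\,W\sum_th_1(t)^2,\qquad W\ge Hk^2\kappa^2\,\Theta\sum_t\rho^{-t}h_2(t)^2 .$$
By (10) and Cauchy-Schwarz, $\sum_t\rho^{-t}h_2(t)^2\ge(1-\rho)/(kg_\star)^2$. Multiplying the two inequalities and letting $\rho\downarrow1-1/\tau_\star$ yields
$$\tau_\star\ge\frac{H\kappa^4\eta}{2\mu g_\star^2}\ge\frac{\gamma^{10}\eta H^3}{648\mu}\ge\frac{\eta H^3}{1296\mu}.\tag{12}$$
The theorem follows from (9) if $\eta H\le1$, and from (12) otherwise. ∎

## D Proof of Theorem 6.1

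### D.1 Change of variables

Let $a=K\beta=\omega/g$ and $\bar w_t=w_t+\alpha m_t$. Then $\bar w_{t+1}=w_t$, $\bar w_t-y_t=Km_t$, and $y_{t+1}=w_t-Km_{t+1}$. Put
$$u=\frac{y-w^*}{\sqrt a},\qquad v=\frac\theta{\sqrt\eta},\qquad\bar u=\frac{\bar w-w^*}{\sqrt a},\qquad\chi=\sqrt{a\eta}.$$
Algorithm 1 becomes
$$
\begin{aligned}
u_{t+1}&=u_t+\big[\chi\,\phi_t^Tv_t-\beta\,x_t^T(u_t-\bar u_t)\big]x_t,\\
v_{t+1}&=v_t-\big[\chi\,x_t^Tu_t+\eta\,\phi_t^Tv_t\big]\phi_t+\sqrt\eta\,\delta_t(w^*)\phi_t,\\
\bar u_{t+1}&=\bar u_t+\omega(u_t-\bar u_t).
\end{aligned}
$$
For $z=(u,v,\bar u)$, write this as $z_{t+1}=(I+M_t)z_t+n_t$. The definition of $w^*$ gives $\mathbb En_t=0$.

Let $\epsilon=\omega T_0\le10^{-5}$. The choice of parameters and $\mu\le1$ imply
$$\omega,\ \beta,\ \eta\le\epsilon,\qquad\frac{\chi^2}{\sqrt{\beta\eta}}=a\sqrt{\frac\eta\beta}=\omega\sqrt{\frac K{\mu g}}\le\epsilon.\tag{13}$$
Let $D_1=\beta\hat G$, $D_2=\eta C$, and $R=(\chi A)^{-1}$. Since $RD_2R^T=G^{-1}/a$, we have
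$$D_2\succeq\omega I,\qquad\|\sqrt\omega\,RD_2^{1/2}\|\le1,\qquad\|D_1^{1/2}RD_2^{1/2}\|\le1.\tag{14}$$

### D.2 The mean dynamics

Define
$$p_1=\|u-\bar u\|_{D_1},\quad p_2=\|v\|_{D_2},\quad p_3=\sqrt\omega\|u\|,\quad p_4=\|\bar u\|_{D_1},\quad p_5=\sqrt\omega\|\bar u\|,$$
and $\Gamma(z)=p_1^2+\dots+p_5^2$. Let $\psi=R^T(\omega u+D_1\bar u)$. By (14),
$$\sqrt\omega\|\psi\|\le\|\psi\|_{D_2}\le p_3+p_4.$$
Our Lyapunov function is
$$V(z)=\|u\|^2+\|v\|^2+\omega^{-1}\|\bar u\|_{D_1}^2+\tfrac14\|\bar u\|^2+\tfrac12\psi^Tv .$$
Since $\frac12|\psi^Tv|\le\frac14\|u\|^2+\frac1{4\omega}p_4^2+\frac12\|v\|^2$,
$$\tfrac14\big(\|u\|^2+\|v\|^2+\|\bar u\|^2\big)\le V(z)\le2\Gamma(z)/\omega.\tag{15}$$

Let $\bar M=\mathbb EM_t$, and let dots denote derivatives along $\dot z=\bar Mz$:
$$\dot u=\chi A^Tv-D_1(u-\bar u),\qquad\dot v=-\chi Au-D_2v,\qquad\dot{\bar u}=\omega(u-\bar u).$$
The first three terms of $V$ have total derivative $-2p_1^2-2p_2^2$. The fourth has derivative at most $(p_3^2-p_5^2)/4$. For the fifth, observe that $\dot\psi=\omega v$, so
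$$
\begin{aligned}
\tfrac{d}{dt}(\psi^Tv)&=\omega\|v\|^2-(\omega u+D_1\bar u)^Tu-\psi^TD_2v\\
&\le p_2^2-p_3^2-p_4^2+p_1p_4+(p_3+p_4)p_2\\
&\le p_1^2+3p_2^2-\tfrac34p_3^2-\tfrac12p_4^2 .
\end{aligned}
$$
Adding the five contributions,
$$\dot V\le-\tfrac32p_1^2-\tfrac12p_2^2-\tfrac18p_3^2-\tfrac14p_4^2-\tfrac14p_5^2\le-\tfrac18\Gamma(z).\tag{16}$$

### D.3 The noise, in Frobenius norm

From now on, use coordinates on $\mathbb R^{3d}$ in which $V(z)=\|z\|^2$, and identify $\Gamma$ with its symmetric matrix. Then (16) says $\bar M+\bar M^T\preceq-\Gamma/8$.

Fix a matrix $X\succeq0$ and put $N=(\operatorname{tr}X\Gamma X)^{1/2}$. By (15), $\omega\|X\|_F^2\le2N^2$.

Let $b_1$ and $b_2$ be the random points $(u,v,\bar u)=(x,0,0)$ and $(0,\phi,0)$. Polarizing $V$ gives
$$b_1^Tz=x^T(u+\omega Rv/4),\qquad b_2^Tz=\phi^T(v+\psi/4).$$
Define random vectors $c_1,\dots,c_4$ by
$$c_1^Tz=x^Tu,\qquad c_2^Tz=x^T(u-\bar u),\qquad c_3^Tz=x^T\bar u,\qquad c_4^Tz=\phi^Tv .$$
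All six vectors have squared norm at most $32$. This is immediate for $b_1$ and $b_2$, and follows from (15) for the others.

We have $\|u\|_{D_1}\le p_1+p_4$ and $\|\psi\|_{D_2}\le p_3+p_4$, and (14) gives $\|\omega Rv\|_{D_1}\le p_2$. Hence $\mathbb E(b^Tz)^2\le3\Gamma(z)/\beta$ for $b\in\{b_1,c_1,c_2,c_3\}$, and $\mathbb E(b^Tz)^2\le3\Gamma(z)/\eta$ for $b\in\{b_2,c_4\}$. Apply these bounds to the columns of $X$, and use $(b^TXb)^2\le32\|Xb\|^2$. This gives
$$\big(\mathbb E(b^TXb)^2\big)^{1/2}\le\begin{cases}10N/\sqrt\beta,&b\in\{b_1,c_1,c_2,c_3\},\\ 10N/\sqrt\eta,&b\in\{b_2,c_4\}.\end{cases}\tag{17}$$

Now decompose
$$M=\chi\,b_1c_4^T-\chi\,b_2c_1^T-\beta\,b_1c_2^T-\eta\,b_2c_4^T+J,$$
where $Jz$ is the point $(0,0,\omega(u-\bar u))$. Consider the seminorm on random matrices given by
$$[M]^2=\mathbb E\|X^{1/2}MX^{1/2}\|_F^2=\mathbb E\operatorname{tr}(XMXM^T).$$
For a rank-one term, $[bc^T]^2=\mathbb E[(b^TXb)(c^TXc)]$. By Cauchy-Schwarz, (17), and (13), each of the first four terms of $M$ has squared seminorm at most $100\epsilon N^2$.

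For the fifth term, $D_1\preceq4\beta I$ and (15) give $\|J\|^2\le8\omega(4\beta+\omega/4)\le34\omega\epsilon$. Therefore $[J]^2\le\|J\|^2\|X\|_F^2\le68\epsilon N^2$. The triangle inequality now gives $[M]^2\le2500\epsilon N^2\le N^2/16$.

Let $\mathcal T(X)=\mathbb E[(I+M)X(I+M)^T]$. We have shown that
$$\operatorname{tr}\big(X(\mathcal T(X)-X)\big)=\operatorname{tr}\big(X(\bar M+\bar M^T)X\big)+[M]^2\le-N^2/16 .$$
Put $\rho=1-\omega/64$, so that $(1-\rho)\|X\|_F^2\le N^2/32$. Taking the trace against $X\succeq0$ preserves the semidefinite order. Thus, for any symmetric $Q$,
$$\rho X\preceq\mathcal T(X)+Q\quad\Longrightarrow\quad N^2\le32\operatorname{tr}(XQ).\tag{18}$$

### D.4 Conclusion

Write $z_t=z_t^{\rm b}+z_t^{\rm n}$. The first part starts at $z_0$ and evolves without $n_t$. The second starts at zero and is driven by $n_t$. For any random state $z$ with $\mathbb E[zz^T]\preceq X$, (17) gives
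$$\mathbb E\|\sqrt a\,\bar u\|_{\hat G}^2\le a\,\mathbb E[c_3^TXc_3]\le10aN/\sqrt\beta.\tag{19}$$

*The initial error.* Let $Q=z_0z_0^T$ and $X=\sum_{i=0}^t\rho^{-i}\mathcal T^i(Q)$. Then $\rho X\preceq\mathcal T(X)+Q$. By (18), $N^2\le32V(z_0)\|X\|_F$, so $N\le46V(z_0)/\sqrt\omega$, uniformly in $t$. The second moment of $z_t^{\rm b}$ is at most $\rho^tX$. Since this holds for every $z_0$, we get $\tau\le64/\omega$.

For the initialization of Algorithm 1, use $\beta/\omega=1/(Kg)\ge1/4$ to get
$$aV(z_0)\le\Big(\frac54+\frac{4\beta}\omega\Big)\|w_0-w^*\|^2\le\frac{9\beta}\omega\|w_0-w^*\|^2 .$$
Then (19) and $\beta\le10^{-5}$ give
$$\mathbb E\|\sqrt a\,\bar u_t^{\rm b}\|_{\hat G}^2\le4140\sqrt\beta\,\omega^{-3/2}\rho^t\|w_0-w^*\|^2\le15\,\omega^{-3/2}\rho^t\|w_0-w^*\|^2 .$$

*The additive noise.* The vector $z_t^{\rm n}$ has mean zero and is independent of sample $t$. Its second moment is therefore $X=\sum_{i<t}\mathcal T^i(Q)$, where now $Q=\eta\,\mathbb E[\delta(w^*)^2b_2b_2^T]$. This matrix satisfies $X\preceq\mathcal T(X)+Q$.

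By Cauchy-Schwarz and (17), $\operatorname{tr}(XQ)\le10\sqrt\eta\,\sigma^2N$. So (18) gives $N\le320\sqrt\eta\,\sigma^2$, and (19) and (13) give
$$\mathbb E\|\sqrt a\,\bar u_t^{\rm n}\|_{\hat G}^2\le3200\,a\sqrt{\eta/\beta}\,\sigma^2\le3200\,\omega T_0\,\sigma^2 .$$

Finally, $w_t-w^*=\sqrt a\,(\bar u_{t+1}^{\rm b}+\bar u_{t+1}^{\rm n})$. Its mean squared $\hat G$-norm is at most twice the sum of the two bounds, which proves the theorem. ∎
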